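# Necessary and Sufficient Conditions for a Linear Discretization Scheme to Preserve the Maximum Principle

Claude

*Autonomous unpublished manuscript*

***Abstract*— The approximate maximum principle expresses the stability of Pontryagin's conditions under Euler discretization. We determine all linear schemes, with one control value per node, that have this stability. The dynamics are bounded and smooth in the state, and the control set is any compact set. The discrete optimal controls of all smooth free-endpoint problems satisfy the limiting maximum condition uniformly over the nodes if and only if the scheme has eventually positive weights, is uniformly consistent, and is asymptotically symplectic. For such schemes we prove an approximate maximum principle with Lipschitz costs and consistently relaxed endpoint constraints. It holds off a small set of nodes, and at all nodes if the velocity sets are convex. We also characterize the schemes whose reachable sets converge. Collocation in integral form at Legendre–Gauss, Radau or Lobatto points, or at Chebyshev–Gauss points, preserves the maximum principle. At Chebyshev–Lobatto points it converges but does not preserve it.**

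Keywords. Optimal control, discrete approximations, approximate maximum principle, pseudospectral methods.

## I. Introduction

We study the Mayer problem

$$(P)\begin{cases}\text{minimize }\varphi_0(x(1))\ \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\ \text{ a.e. on }[0,1],\quad x(0)=x_0\in\mathbb R^n,\\ \varphi_i(x(1))\le0,\quad i=1,\dots,r_1,\\ \varphi_i(x(1))=0,\quad i=r_1+1,\dots,r.\end{cases}$$

Throughout, $U$ is a nonempty compact subset of a Euclidean space, $f$ is continuous and bounded, $f_x$ is bounded and uniformly continuous, and the $\varphi_i$ are locally Lipschitz.

A *linear scheme* consists of nodes $0\le\tau_1\le\dots\le\tau_N\le1$, a real $N\times N$ matrix $A=(a_{ij})$ and real weights $b_j$. All of these depend on $N$, which runs through a sequence tending to infinity. The scheme replaces $(P)$ by

$$(P_N)\begin{cases}\text{minimize }\varphi_0(x_N)\ \text{ subject to}\\ X_i=x_0+\sum_j a_{ij}f(\tau_j,X_j,u_j),\quad u_i\in U,\quad i=1,\dots,N,\\ x_N=x_0+\sum_j b_jf(\tau_j,X_j,u_j),\\ \varphi_i(x_N)\le\alpha_{iN},\quad i=1,\dots,r_1,\\ |\varphi_i(x_N)|\le\delta_{iN},\quad i=r_1+1,\dots,r,\end{cases}$$

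where $\alpha_{iN}\to0$ and $0\le\delta_{iN}\to0$. A *process* is a pair $(X,u)$ satisfying the second line, and $x_N$ is its *endpoint*. By Brouwer's theorem, every control belongs to at least one process. Euler's scheme is the case $\tau_j=(j-1)/N$, $b_j=1/N$, with $a_{ij}=1/N$ for $j<i$ and $a_{ij}=0$ otherwise. Runge–Kutta, multistep and global collocation methods also have this form. No structure of $A$ is assumed.

Our aim is to find exactly which schemes leave the Pontryagin maximum principle stable.

For Euler's scheme, stability is the content of Mordukhovich's approximate maximum principle [2], which needs no convexity of the velocity sets. With endpoint constraints it assumes that $N\delta_{iN}\to\infty$ and that the discrete optimal controls are *proper*, which means that each control value is asymptotically repeated at arbitrarily many neighboring nodes. Mordukhovich and Shvartsman showed that these assumptions are essential [3]. In [1] they treated convex nonsmooth costs and inequality constraints by evaluating subdifferentials at the limit of the endpoints; see also [4].

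For other schemes the known results are mainly sufficient conditions, and the survey [5] points out that the usual Lax argument is unavailable for direct methods. Hager [6] proved convergence of Runge–Kutta methods with positive weights under smoothness and coercivity assumptions. Convergence of pseudospectral methods has been proved under coercivity and regularity of the solution [8], [9], under compactness hypotheses on the discrete solutions [10], and for feedback linearizable systems [11]. Sampled controls with exact dynamics are treated in [12] under convexity assumptions.

Put

$$H(t,x,p,u):=\langle p,f(t,x,u)\rangle,\qquad G(t,x,p,u):=\max_{v\in U}H(t,x,p,v)-H(t,x,p,u).$$

Absolutely continuous arcs $(x,p)$ with $x(0)=x_0$ form a *Pontryagin pair* if, for some measurable family $\nu_t$ of probability measures on $U$ and almost all $t$,

$$\dot x=\int f(t,x,u)\,d\nu_t,\qquad-\dot p=\int H_x(t,x,p,u)\,d\nu_t,\qquad\int G(t,x,p,u)\,d\nu_t=0.\tag{1}$$

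**Definition.** A scheme *preserves the maximum principle* if the following holds for every problem with $\varphi_0\in C^1$ and no endpoint constraints, and for every choice of optimal controls in $(P_N)$. Each subsequence has a further subsequence along which

$$\max_jG(\tau_j,x(\tau_j),p(\tau_j),u_j)\to0\tag{2}$$

for some Pontryagin pair with $p(1)=-\nabla\varphi_0(x(1))$.

The definition does not require convergence of states, multipliers or optimal values. Introduce the matrices $E=(e_{ij})$ and $M=(m_{ij})$ by

$$e_{ij}:=\begin{cases}a_{ij}-b_j,&j\le i,\\ a_{ij},&j>i,\end{cases}\qquad m_{ij}:=b_ia_{ij}+b_ja_{ji}-b_ib_j.$$

**Theorem 1. (Equivalence Theorem)** *A linear scheme preserves the maximum principle if and only if:*

*(A) $b_j>0$ for all $j$ when $N$ is large;*

*(B) $\sum_jb_jg(\tau_j)\to\int_0^1g\,dt$ for every continuous $g$;*

*(C) $\rho_N:=\max_i\sum_j|e_{ij}|\to0$;*

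*(D) $\sigma_N:=\max_jb_j^{-1}\sum_i|m_{ij}|\to0$.*

We call (B) and (C) *uniform consistency*. The identity $M=0$ is the classical condition for a Runge–Kutta method to be symplectic; see [7] for its relation to adjoint equations. We therefore call (D) *asymptotic symplecticity*. It does not follow from the other conditions: Euler's matrix $A$ combined with trapezoidal weights satisfies (A)–(C) and has $\sigma_N\ge1$.

The same conditions govern nonsmooth constrained problems. Set $h_N:=\max_jb_j$. As in [6], the adjoint system along a process, with terminal value $p_N$, is

$$P_i=p_N+\sum_ja^*_{ij}H_x(\tau_j,X_j,P_j,u_j),\qquad a^*_{ij}:=\frac{b_ja_{ji}}{b_i}.\tag{3}$$

For Euler's scheme this is the adjoint system of [1]. Below, $\partial$ denotes the limiting subdifferential.

**Theorem 2. (Nonsmooth Approximate Maximum Principle)** *Let (A)–(D) hold, and let $(X,u)$ be optimal processes of $(P_N)$ with $x_N\to\tilde x$. In each of the cases (a)–(c) below there are, for large $N$, multipliers $\lambda_N$ and $p_N$ with*

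$$\lambda_{iN}\ge0\ \ (0\le i\le r_1),\qquad\sum_{i=0}^r|\lambda_{iN}|=1,\qquad-p_N\in\partial\Big(\sum_{i=0}^r\lambda_{iN}\varphi_i\Big)(\tilde x),\tag{4}$$

$$\lambda_{iN}\big(\varphi_i(x_N)-\alpha_{iN}\big)\to0\quad(1\le i\le r_1),\tag{5}$$

*such that (3) has a unique solution and $G_j:=G(\tau_j,X_j,P_j,u_j)$ satisfies the stated estimate.*

*(a) If $\delta_{iN}/h_N\to\infty$ for all $i>r_1$, there is a constant $C$ such that, for each $\varepsilon>0$ and all sufficiently large $N$,*

$$\sum_{j:\,G_j>\varepsilon}b_j\le\frac{Ch_N}{\varepsilon}.$$

*(b) If all the sets $f(t,x,U)$ are convex, then $\max_jG_j\to0$. Here $\delta_{iN}=0$ is allowed.*

*(c) If there are no endpoint constraints and $\varphi_0\in C^1$, then $\max_jG_j\to0$.*

*In all three cases, each subsequence has a further subsequence along which $\lambda_N\to\lambda$ and*

$$\max_j\big(|X_j-x(\tau_j)|+|P_j-p(\tau_j)|\big)\to0,\tag{6}$$

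*where $(x,p)$ is a Pontryagin pair, $x(1)=\tilde x$, and $-p(1)\in\partial(\sum_i\lambda_i\varphi_i)(\tilde x)$.*

Thus the maximum condition (2) alone, required for all smooth problems, forces uniform subsequential convergence of the states and of the discrete adjoints. The latter property is often called the covector mapping principle [10].

For Euler's scheme, (a) allows at most $C/\varepsilon$ nodes with $G_j>\varepsilon$. A proper control would repeat a violation at arbitrarily many nodes, so the nonsmooth theorem of [1] follows under our standing assumptions. Without properness, exceptional nodes do occur [3].

Convergence of optimal values is a weaker property, and it too has an exact criterion. Let $R$ be the closure of the reachable set of the control system at $t=1$, and let $R_N$ be the set of endpoints of processes. Call a scheme *convergent* if $R_N\to R$ in the Hausdorff metric for every system. Equivalently, the optimal values of all smooth free-endpoint problems converge, as one sees from the costs $-|x|^2$ and $|x-y|^2$. The next result is a control analog of Pólya's theorem on quadrature [13].

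**Theorem 3. (Convergence Criterion)** *A linear scheme is convergent if and only if (B) holds, $\sum_j|b_j|\to1$, and*

$$\kappa_N:=\max_{u\in[-1,1]^N}\sum_i|b_i|\min\{1,|(Eu)_i|\}\to0.$$

A fixed Runge–Kutta method with abscissas in $[0,1]$ and positive weights of sum one satisfies (A)–(D) as the mesh size tends to zero, because $E$ and $M$ are block diagonal. The criteria are more informative for *collocation*, where

$$a_{ij}=\int_0^{\tau_i}\ell_j\,dt,\qquad b_j=\int_0^1\ell_j\,dt,$$

and the $\ell_j$ are the Lagrange polynomials of the nodes. By *$hp$ Legendre collocation* we mean that $[0,1]$ is divided into intervals of lengths $\Delta_k$, and collocation at $s_k$ Legendre–Gauss, Radau or Lobatto points is used on the $k$th interval. A point shared by two intervals counts as two nodes. A single interval is allowed.

**Theorem 4. (Pseudospectral Methods)**

*(a) The $hp$ Legendre collocation schemes satisfy (A)–(D) whenever $\eta_N:=\max_k\Delta_k/s_k\to0$. If $f$ is also Lipschitz in $t$, uniformly in $(x,u)$, the Hausdorff distance between $R_N$ and $R$ is $O(\eta_N)$.*

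*(b) Collocation at the Chebyshev–Gauss points satisfies (A)–(D).*

*(c) Collocation at the Chebyshev–Lobatto points satisfies (A)–(C) and is convergent. However, $\liminf\sigma_N\ge1/2$, so it does not preserve the maximum principle.*

Theorem 2 therefore applies to the Gauss and Radau pseudospectral methods with no coercivity and no regularity of the optimal control. We do not treat state constraints, schemes that tie the controls at different nodes together, or the overdetermined differential form of Lobatto collocation.

In the proofs, $C$ denotes constants independent of $N$, and $L\ge1$ bounds $|f|$ and $\|f_x\|$.

## II. Proof of Theorem 2

In this section (A)–(D) hold and $N$ is large. The *weight* of a set of nodes is the sum of its $b_j$. By (A) and (B), the distribution functions of the measures $\sum_jb_j\delta_{\tau_j}$ converge uniformly to $t$ on $[0,1]$. Hence $h_N\to0$, and we may assume $\sum_jb_j\le2$. Write $\|z\|_\infty=\max_j|z_j|$ and $\|z\|_1=\sum_jb_j|z_j|$.

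We have $m_{ij}=b_ie_{ij}+b_je_{ji}$ for $i\ne j$, and $m_{jj}=2b_je_{jj}+b_j^2$. For any scheme with positive weights it follows that

$$\rho_N^*:=\max_j\frac1{b_j}\sum_ib_i|e_{ij}|\quad\text{satisfies}\quad|\rho_N^*-\sigma_N|\le\rho_N+h_N.\tag{7}$$

In particular, $\rho_N^*\to0$.

**Lemma 1.** *If $z,g\in\mathbb R^N$ are nonnegative and $z_i\le g_i+L\sum_j|a_{ij}|z_j$ for all $i$, then $\|z\|_\infty\le C\|g\|_\infty$ and $\|z\|_1\le C\|g\|_1$. The first estimate also holds with $a^*_{ij}$ in place of $a_{ij}$.*

*Proof of Lemma 1.* Let $W_{ij}=b_j$ for $j<i$ and $W_{ij}=0$ otherwise, and let $D=(|e_{ij}|)+\operatorname{diag}(b_j)$. Then $|a_{ij}|\le W_{ij}+D_{ij}$. The operator norms of $D$ for $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are at most $\rho_N+h_N$ and $\rho_N^*+h_N$, respectively.

The matrix $(I-LW)^{-1}$ is lower triangular with unit diagonal. Its entries below the diagonal are

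$$Lb_j\prod_{j<k<i}(1+Lb_k)\le Le^{2L}b_j.$$

It is therefore nonnegative and bounded in both norms. From $z\le(I-LW)^{-1}(g+LDz)$ we get $\|z\|\le C\|g\|+o(1)\|z\|$ in either norm, which gives both estimates.

For $a^*_{ij}$, reverse the order of the nodes. The role of $D$ is then played by $(b_jD_{ji}/b_i)$, whose row sums are at most $\rho_N^*+h_N$. Lemma 1 is proved.

Consequently each control determines exactly one process. Fix a process $(X,u)$ and put $B_j=f_x(\tau_j,X_j,u_j)$. By Lemma 1, system (3) has a unique solution $P_j=\Psi_j^{\top}p_N$, where the matrices $\Psi_j$ satisfy $\|\Psi_j\|\le C$. Take the inner product of (3) with $b_iY_i$ and sum over $i$. Since $p_N$ is arbitrary, we obtain

$$\sum_jb_jY_j=\sum_jb_j\Psi_j\big(Y_j-B_j(AY)_j\big)\qquad\text{for all }Y_1,\dots,Y_N\in\mathbb R^n.\tag{8}$$

Define

$$z_j(v):=\Psi_j\big(f(\tau_j,X_j,v)-f(\tau_j,X_j,u_j)\big).$$

These vectors are uniformly bounded, and

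$$G_j=\max_{v\in U}\langle p_N,z_j(v)\rangle.\tag{9}$$

**Lemma 2.** *There is a nondecreasing function $\gamma:(0,\infty)\to(0,\infty)$, independent of $N$ and with $\gamma(0+)=0$, that has the following property. If $u'$ differs from $u$ only on a set $S$ of nodes of weight at most $w$, then the endpoint $x_N'$ of its process satisfies*

$$|x_N'-x_N|\le Cw,\qquad\Big|x_N'-x_N-\sum_{j\in S}b_jz_j(u_j')\Big|\le w\,\gamma(w+\rho_N).$$

*Proof of Lemma 2.* Put $Y_j=f(\tau_j,X_j',u_j')-f(\tau_j,X_j,u_j)$ and $\xi=X'-X=AY$. Then $|Y_j|\le L|\xi_j|+2L\mathbf 1_S(j)$. The vector with components $\sum_{j\in S}|a_{ij}|$ has sup norm at most $w+\rho_N$, and its norm $\|\cdot\|_1$ is at most $(2+\rho_N^*)w$. Lemma 1 gives

$$\|\xi\|_\infty\le C(w+\rho_N),\qquad\|\xi\|_1\le Cw.$$

Hence $|x_N'-x_N|\le\|Y\|_1\le Cw$. By (8),

$$x_N'-x_N=\sum_{j\in S}b_jz_j(u_j')+\sum_jb_j\Psi_jq_j,$$

where $q_j=f(\tau_j,X_j',u_j')-f(\tau_j,X_j,u_j')-B_j\xi_j$. For $j\in S$ we have $|q_j|\le2L\|\xi\|_\infty$. For $j\notin S$ we have $|q_j|\le\omega(\|\xi\|_\infty)|\xi_j|$, where $\omega$ is a modulus of continuity of $f_x$. Therefore

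$$\|q\|_1\le Cw\big[w+\rho_N+\omega(C(w+\rho_N))\big].$$

Lemma 2 is proved.

**Lemma 3.** *Suppose that $p_N$ converges and that $\mu_N:=\sum_jb_j\delta_{(\tau_j,u_j)}$ converges weakly to $dt\otimes\nu_t$. Let $x,p$ solve the two differential equations in (1) with $x(0)=x_0$ and $p(1)=\lim p_N$. Then (6) holds and $x_N\to x(1)$.*

*Proof of Lemma 3.* For continuous $g$, the integrals of $g$ over $[0,t]\times U$ with respect to $\mu_N$ converge uniformly in $t$. Indeed, for $g\ge0$ they are monotone in $t$ and have a continuous limit. The weight carried by any single instant tends to zero uniformly. Together with (C), this gives

$$x(\tau_i)=x_0+\sum_ja_{ij}f(\tau_j,x(\tau_j),u_j)+o(1)$$

uniformly in $i$. By Lemma 1, $\max_i|X_i-x(\tau_i)|\to0$, and then $x_N\to x(1)$. Using this convergence and $\rho_N^*\to0$, we likewise get

$$p(\tau_i)=p_N+\sum_ja^*_{ij}B_j^{\top}p(\tau_j)+o(1)$$

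uniformly in $i$. Subtract (3) and apply Lemma 1 again. Lemma 3 is proved.

*Proof of Theorem 2.* We first construct multipliers for which the subdifferential in (4) is taken at points $y_N\to\tilde x$, and afterwards move them to $\tilde x$.

*Case (a).* Put $w=w_N:=k_Nh_N$, where

$$k_N:=\min\Big\{h_N^{-1/2},\ \frac1{\gamma(\sqrt{h_N}+\rho_N)},\ \min_{i>r_1}\sqrt{\delta_{iN}/h_N}\Big\}.$$

The last entry is omitted if there are no equality constraints. Then

$$w\to0,\qquad w/h_N\to\infty,\qquad w/\delta_{iN}\to0,\qquad w\gamma(w+\rho_N)\le h_N.$$

Let $Z_j:=\{0\}\cup\{b_j(z_j(v),1):v\in U\}\subset\mathbb R^{n+1}$ and

$$K:=\Big\{y\in\mathbb R^n:\ (y,s)\in\sum_j\operatorname{co}Z_j\text{ for some }s\le w\Big\}.$$

The set $K$ is compact and convex, contains $0$, and consists of vectors of length at most $Cw$.

By the Shapley–Folkman lemma [14], each point of $\sum_j\operatorname{co}Z_j$ has a representation in which all but at most $n+1$ summands belong to the respective sets $Z_j$. Replacing the exceptional summands by zero changes $y$ by at most $Ch_N$ and does not increase $s$. Lemma 2 now gives

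$$\operatorname{dist}(x_N+y,R_N)\le Ch_N\qquad(y\in K).\tag{10}$$

Let $F_N$ be the maximum of the functions

$$\varphi_0-\varphi_0(x_N),\qquad\varphi_i-\alpha_{iN}\ \ (1\le i\le r_1),\qquad\pm\varphi_i-\delta_{iN}\ \ (i>r_1).$$

Then $F_N(x_N)=0$, and $F_N\ge0$ on $R_N$ by optimality. The $F_N$ have a common Lipschitz constant near $\tilde x$. By (10), $F_N>-C_1h_N$ on $x_N+K$ for some constant $C_1$.

We use the Clarke–Ledyaev mean value inequality [15, Sec. 3.2]. It states that if $F$ is locally Lipschitz, $Q$ is compact and convex, $a\in Q$ and $c<\min_QF-F(a)$, then there are points $y$ arbitrarily close to $Q$ with subgradients $\zeta\in\partial F(y)$ such that $\langle\zeta,q-a\rangle>c$ for all $q\in Q$. Taking $Q=x_N+K$, we obtain $y_N$ and $p_N$ with

$$|y_N-x_N|\le Cw,\qquad-p_N\in\partial F_N(y_N),\qquad\max_{y\in K}\langle p_N,y\rangle\le C_1h_N.\tag{11}$$

By the maximum rule [16, Thm. 3.46], $-p_N$ is a limiting subgradient at $y_N$ of a convex combination of the functions active in $F_N(y_N)$. Each active function has value at least $-Cw$ at $x_N$. Since $w/\delta_{iN}\to0$, the two functions $\pm\varphi_i-\delta_{iN}$ cannot both be active. The signed coefficients $\lambda_{iN}$ of the combination therefore satisfy (5), and they satisfy (4) with $y_N$ in place of $\tilde x$.

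By (9) and (11),

$$\sum_j\theta_jb_jG_j\le C_1h_N\qquad\text{whenever }0\le\theta_j\le1\text{ and }\sum_j\theta_jb_j\le w.$$

If $\beta$ is the weight of $\{j:G_j>\varepsilon\}$, it follows that $\varepsilon\min\{\beta,w\}\le C_1h_N$. As $w/h_N\to\infty$, we get $\beta\le C_1h_N/\varepsilon$ for large $N$.

*Case (b).* Fix $N$ and finitely many points $v^l\in U$. In the equations for $X$ and $x_N$, replace $f(\tau_j,\cdot,u_j)$ by

$$f(\tau_j,\cdot,u_j)+\sum_l\theta_{jl}\big(f(\tau_j,\cdot,v^l)-f(\tau_j,\cdot,u_j)\big).$$

Lemma 1 and the implicit function theorem give a $C^1$ endpoint map $\theta\mapsto x_N(\theta)$ near $0$. By (8), its partial derivatives at $0$ are $b_jz_j(v^l)$. Convexity of the velocity sets gives $x_N(\theta)\in R_N$ for small $\theta\ge0$. Thus $\theta=0$ locally minimizes the cost over $\theta\ge0$, subject to the endpoint constraints.

The Fritz John rule for Lipschitz programs and the chain rule [16, Chs. 3 and 5] yield multipliers satisfying (4) at $y_N=x_N$, exact complementary slackness, and $\langle p_N,z_j(v^l)\rangle\le0$ for all $j,l$. Here each constraint $|\varphi_i|\le\delta_{iN}$ is either an equality or has at most one active side. Let the finite sets $\{v^l\}$ increase to a dense subset of $U$, and take a cluster point of the multipliers. For it, $G_j=0$ for all $j$.

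*Case (c).* Take $y_N=x_N$, $\lambda_{0N}=1$ and $p_N=-\nabla\varphi_0(x_N)$. Change the control at the single node $j$ to $v$. Optimality and Lemma 2 with $w=b_j$ give

$$0\le-b_j\langle p_N,z_j(v)\rangle+b_j\,o(1)$$

uniformly in $j$ and $v$. By (9), $\max_jG_j\to0$.

*Passage to $\tilde x$.* Write $\varphi_\lambda=\sum_i\lambda_i\varphi_i$. Near $\tilde x$ the sum rule gives

$$\partial\varphi_{\lambda'}(y)\subset\partial\varphi_\lambda(y)+\{\zeta:|\zeta|\le C|\lambda'-\lambda|\},$$

and $\partial\varphi_\lambda$ has closed graph. Hence the set $\mathcal M$ of pairs $(\lambda,p)$ satisfying (4) is compact and contains every cluster point of the bounded sequence constructed above.

Replace $(\lambda_N,p_N)$ by a nearest point of $\mathcal M$. The change tends to zero, so (5) persists, and by (9) the $G_j$ change by $o(1)$ uniformly in $j$. This proves (a), with $C=2C_1$, as well as (b) and (c).

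Finally, pass to a subsequence along which $\lambda_N$, $p_N$ and $\mu_N$ converge. By (B), the limit of $\mu_N$ has the form $dt\otimes\nu_t$, and Lemma 3 gives (6). In all three cases $\sum_jb_jG_j\to0$, so

$$\int_0^1\!\!\int G(t,x(t),p(t),u)\,d\nu_t\,dt=0.$$

Thus $(x,p)$ is a Pontryagin pair. Theorem 2 is proved.

## III. Proof of Theorem 1

The endpoints are bounded under (A) and (B), so sufficiency follows from Theorem 2(c) and (6). For necessity, assume that the scheme preserves the maximum principle.

**Lemma 4.** *Consider a smooth free-endpoint problem with control $(u,v)\in[0,1]\times[-1,1]$. Suppose that:*

*(i) the discrete cost has the form $\sum_ju_jc_j(v)$, where $v=(v_1,\dots,v_N)$;*

*(ii) along every Pontryagin pair with $p(1)=-\nabla\varphi_0(x(1))$, the function $G$ is bounded away from zero on all control values with $u=1$.*

*Then, for large $N$, we have $c_j(v)>0$ for all $j$ and all $v\in[-1,1]^N$.*

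*Proof of Lemma 4.* Suppose $c_j(v)\le0$. If the optimal value is zero, then $v$ together with the $j$th unit vector as $u$ is optimal. If the optimal value is negative, every optimal control has a negative coefficient $c_i$, and optimality forces $u_i=1$. In either case some optimal control has $u=1$ at a node. By (ii) and (2), this can happen for only finitely many $N$. Lemma 4 is proved.

*Proof of Theorem 1.* We apply Lemma 4 to four problems, each with zero initial state. Fix a smooth nondecreasing function $\psi$ with compactly supported derivative and $\psi(s)=s$ on $[-2,2]$.

*Condition (A).* Minimize $z(1)$ subject to $\dot z=u$. Here $H=-u$ and $c_j=b_j$, so $b_j>0$ for large $N$.

*Condition (B).* For continuous $g$ and $\varepsilon>0$, consider

$$\dot\xi=u,\qquad\dot q=g(t),\qquad\varphi_0=\xi\Big(\varepsilon+q-\int_0^1g\,dt\Big).$$

Since $q(1)=\int g$, the coefficient of $u$ in $H$ is $-\varepsilon$. Also

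$$c_j=b_j\Big(\varepsilon+\sum_ib_ig(\tau_i)-\int_0^1g\,dt\Big).$$

Lemma 4, applied to $\pm g$ and every $\varepsilon$, gives (B).

*Condition (C).* Suppose $\rho_N\ge4\varepsilon$ along a subsequence, where $0<\varepsilon<1/4$. Let the row $i=i_N$ attain $\rho_N$. We may assume $\tau_i\to t^*$.

Choose continuous $g,\chi:[0,1]\to[0,1]$ as follows. Let $g(t^*)=1$ and $g(t)=0$ for $|t-t^*|\ge\varepsilon/4$. Let $\chi(t)=1$ for $t\le t^*$ and $\chi(t)=0$ for $t\ge t^*+\varepsilon/4$. Consider

$$\dot\xi=g(t)u,\qquad\dot y=v,\qquad\dot q=\chi(t)v,\qquad\dot z=u\big(\varepsilon+g(t)\psi(y)\big),\qquad\varphi_0=z-\xi q.$$

Here $p_z\equiv-1$ and $p_\xi\equiv q(1)$, so the coefficient of $u$ in $H$ is $-\varepsilon-g(t)(y(t)-q(1))$. Wherever $g(t)\ne0$,

$$|y(t)-q(1)|\le|y(t)-y(t^*)|+|y(t^*)-q(1)|\le\varepsilon/2.$$

Thus (ii) holds. Condition (i) holds with

$$c_k(v)=b_k\Big[\varepsilon+g(\tau_k)\Big(\psi((Av)_k)-\sum_jb_j\chi(\tau_j)v_j\Big)\Big].$$

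Take $v_j=-\operatorname{sign}e_{ij}$ and put $S=\sum_{j\le i}b_jv_j$. Then $(Av)_i\le S-4\varepsilon$. Since $|S|\le1+o(1)$, we get $\psi((Av)_i)\le S-4\varepsilon$ for large $N$. By (A) and (B),

$$\Big|S-\sum_jb_j\chi(\tau_j)v_j\Big|\le\varepsilon/4+o(1).$$

As $g(\tau_i)\to1$, it follows that $c_i(v)<0$ for large $N$ in the subsequence. This contradicts Lemma 4.

*Condition (D).* For $\varepsilon>0$, consider

$$\dot\xi=u,\qquad\dot y=v,\qquad\dot z=\psi(\xi)v+\psi(y)u+\varepsilon u,\qquad\varphi_0=z-\xi y.\tag{12}$$

Along every Pontryagin pair with $p(1)=-\nabla\varphi_0(x(1))$ we have $(p_\xi,p_y,p_z)=(y,\xi,-1)$. Hence $H=-\varepsilon u$, and (ii) holds.

By (A)–(C), all discrete values of $\xi$ and $y$ lie in $[-2,2]$ for large $N$. The discrete cost is therefore

$$\sum_ib_iv_i(Au)_i+\sum_jb_ju_j(Av)_j+\varepsilon\sum_jb_ju_j-\Big(\sum_jb_ju_j\Big)\Big(\sum_ib_iv_i\Big)=\sum_ju_j\Big(\varepsilon b_j+\sum_im_{ij}v_i\Big).$$

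Lemma 4 with $v_i=-\operatorname{sign}m_{ij}$ gives $\sigma_N<\varepsilon$ for large $N$. Theorem 1 is proved.

All four test systems are affine in the control, with a convex control set. So (A)–(D) remain necessary even within that class.

## IV. Proof of Theorem 3

Suppose that (B) holds and $\sum_j|b_j|\to1$. Divide $[0,1]$ into consecutive closed intervals $I_j$, possibly degenerate, with lengths proportional to $|b_j|$. The negative weights have total mass $o(1)$, so the distribution functions of $\sum_j|I_j|\delta_{\tau_j}$ converge uniformly to $t$. Hence

$$d_N:=\sum_j\big|b_j-|I_j|\big|+\max_j\max_{t\in I_j}|t-\tau_j|\to0.$$

For a discrete control $u$, let $x^u$ be the trajectory generated by the step control equal to $u_j$ on $I_j$.

**Lemma 5.** *Under these two assumptions, every process satisfies*

$$|x_N-x^u(1)|\le C\big(\kappa_N+d_N+\omega_f(d_N)\big),$$

*where $\omega_f$ is a modulus of continuity of $f$ in $t$ for $|x-x_0|\le L$ and $u\in U$.*

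*Proof of Lemma 5.* Put $F_j=f(\tau_j,X_j,u_j)$, and define $y$ by $y(0)=x_0$ and $\dot y=F_j$ on $I_j$. Then $|x_N-y(1)|\le Cd_N$. For $t\in I_i$ we have $|X_i-y(t)|\le|(EF)_i|+Cd_N$. Since $f$ is bounded and Lipschitz in $x$,

$$|F_i-f(t,y(t),u_i)|\le C\min\{1,|(EF)_i|\}+Cd_N+\omega_f(d_N).$$

Integrate over $[0,1]$, apply the definition of $\kappa_N$ to each coordinate of $F/L$, and use Gronwall's inequality. Lemma 5 is proved.

*Proof of Theorem 3.* Assume the three conditions. By Lemma 5, $R_N$ lies within $o(1)$ of $R$. Every measurable control is an $L^1$ limit of $U$-valued step controls on the partitions $\{I_j\}$: take its averages over the intervals, and then nearest points in $U$. By Lemma 5 again, every point of $R$ is a limit of points of $R_N$. Since $R$ is compact, the scheme is convergent.

Conversely, let the scheme be convergent. The system $\dot x=g(t)$ gives (B), and the system $\dot x=u\in[-1,1]$ gives $\sum_j|b_j|\to1$. Suppose $\kappa_N\ge2\varepsilon>0$ along a subsequence, and let $u^N$ attain $\kappa_N$.

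Along a further subsequence, the step functions with values $u_j^N$ converge weakly to $\dot{\bar y}$, where $\bar y$ is $1$-Lipschitz and $\bar y(0)=0$. Their primitives converge uniformly. Since $d_N\to0$,

$$\max_i\big|(Au^N)_i-\bar y(\tau_i)-(Eu^N)_i\big|\to0,\qquad\sum_jb_j\tau_j^ku_j^N\to c_k:=\int_0^1t^k\dot{\bar y}\,dt\quad(k\ge0).$$

The moments $c_k$ determine $\bar y$. By compactness there is $k_0$ such that every $1$-Lipschitz $y$ with $y(0)=0$ and $\int t^k\dot y\,dt=c_k$ for $k\le k_0$ satisfies $\max|y-\bar y|\le\varepsilon$.

Put $\phi(s)=s^2/(1+s^2)$ and consider the system, with zero initial state,

$$\dot y=u\in[-1,1],\qquad\dot q_k=t^ku\ \ (0\le k\le k_0),\qquad\dot z=\phi(y-\bar y(t)).$$

Its reachable set is closed. Every reachable point with $q_k=c_k$ for all $k\le k_0$ has $z\le\varepsilon^2$.

On the other hand, $\phi(s)\ge\frac12\min\{1,|s|\}^2$. By the Cauchy–Schwarz inequality, the discrete endpoints generated by $u^N$ satisfy

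$$z_N=\sum_i|b_i|\phi((Eu^N)_i)+o(1)\ge2\varepsilon^2+o(1),$$

while their coordinates $q_k$ tend to $c_k$. These endpoints are bounded, and their cluster points lie outside $R$. This contradiction proves Theorem 3.

## V. Proof of Theorem 4

Consider first a single $s$-point Legendre–Gauss, Radau or Lobatto rule $Q(g)=\sum_jb_jg(\tau_j)$ on $[0,1]$. Let $\|\cdot\|$ be the $L^2$ norm. We use the following classical facts [17], [18].

- The weights satisfy $0<b_j\le C/s$ and $\sum_jb_j=1$.
- The rule is exact for polynomials of degree at most $2s-3$.
- If $\deg q\le s-1$, then $\|q\|^2\le Q(q^2)\le3\|q\|^2$.
- Each $\tau_j$ lies in $I_j$ (the Chebyshev–Markov–Stieltjes inequalities).

The orthonormal Legendre polynomials $\pi_k$ on $[0,1]$ satisfy $|\pi_k|\le\sqrt{2k+1}$ and

$$\int_0^t\pi_k=c_k\pi_{k+1}(t)-c_{k-1}\pi_{k-1}(t)\quad(k\ge1),\qquad c_k=\frac1{2\sqrt{(2k+1)(2k+3)}}.\tag{13}$$

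The next proof rests on the $L^2$ boundedness of interpolation at these nodes, an idea that goes back to Erdős and Turán [19].

**Lemma 6.** *For collocation at these $s$ points, $\rho_s+\sigma_s\le Cs^{-1/2}$, and $\sum_ib_i|(Eu)_i|\le C/s$ for all $u\in[-1,1]^s$.*

*Proof of Lemma 6.* We may assume $s\ge3$. Let $\mathcal Lu$ be the interpolating polynomial of $u$, let $\mathcal Su$ be the step function equal to $u_j$ on $I_j$, and put

$$D(t):=\int_0^t(\mathcal Lu-\mathcal Su).$$

Then $\|\mathcal Lu\|\le1$, $\|\dot D\|\le2$, and $|(Eu)_i-D(\tau_i)|\le b_i$.

Let $g(t)=\int_t^1D$. Define a polynomial $q$ by $q(0)=g(0)$, with $\dot q$ the orthogonal projection of $\dot g$ onto the polynomials of degree at most $s-3$. Then $\|\dot q\|\le\|D\|$, and (13) gives $\|g-q\|\le C\|D\|/s$. The rule is exact for $q\,\mathcal Lu$, so

$$\Big|\int_0^1\dot Dq\Big|=\Big|\sum_ju_j\int_{I_j}\big(q(\tau_j)-q(t)\big)dt\Big|\le\frac Cs\|\dot q\|.$$

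Consequently

$$\|D\|^2=\int_0^1\dot Dg=\int_0^1\dot D(g-q)+\int_0^1\dot Dq\le\frac Cs\|D\|.$$

Thus $\|D\|\le C/s$. It follows that

$$\max|D|^2\le2\|D\|\|\dot D\|\le\frac Cs,\qquad\sum_ib_i|D(\tau_i)|\le\|D\|+\frac Cs\|\dot D\|\le\frac Cs.$$

This proves both estimates for $E$.

To estimate $\sigma_s$, put $x=\int_0^t\mathcal Lu$ and $y=\int_0^t\mathcal Lv$. Then

$$\sum_{i,j}m_{ij}v_iu_j=Q(x\dot y+\dot xy)-\int_0^1(x\dot y+\dot xy)\,dt.$$

Let $\hat u_k,\hat v_k$ be the Legendre coefficients of $\mathcal Lu,\mathcal Lv$. By exactness, only the products $\pi_s\pi_{s-1}$, $\pi_s\pi_{s-2}$ and $\pi_{s-1}^2$ contribute to this quadrature error. Their errors are bounded, because $Q(\pi_k^2)\le3$ for $k<s$, and $Q(\pi_s^2)\le C$ by the three-term recurrence.

By (13), the coefficients of $\pi_s$ and $\pi_{s-1}$ in $x$ are $c_{s-1}\hat u_{s-1}$ and $c_{s-2}\hat u_{s-2}$, and similarly for $y$. Hence

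$$\Big|\sum_{i,j}m_{ij}v_iu_j\Big|\le\frac Cs\big(|\hat u_{s-1}|+|\hat u_{s-2}|\big)\big(|\hat v_{s-1}|+|\hat v_{s-2}|\big).$$

Let $u$ be the $j$th unit vector and $v_i=\operatorname{sign}m_{ij}$. Then $|\hat v_k|\le1$. The polynomials $\pi_0,\dots,\pi_{s-1}$ are orthogonal for $Q$, so

$$|\hat u_k|=\frac{b_j|\pi_k(\tau_j)|}{Q(\pi_k^2)}\le b_j\sqrt{2s}.$$

Therefore $\sum_i|m_{ij}|\le Cb_js^{-1/2}$. Lemma 6 is proved.

*Proof of Theorem 4.*

*Part (a).* The weights are positive and sum to one, $\tau_j\in I_j$, and $h_N\le C\eta_N$. This gives (A), (B) and $d_N\le C\eta_N$. The matrices $E$ and $M$ are block diagonal. Lemma 6 and scaling yield

$$\rho_N+\sigma_N\le C\max_k\Delta_ks_k^{-1/2}\le C\sqrt{\eta_N},\qquad\kappa_N\le C\sum_k\Delta_k^2/s_k\le C\eta_N.$$

Thus (C) and (D) hold.

Now let $f$ be Lipschitz in $t$. By Lemma 5, $|x_N-x^u(1)|\le C\eta_N$ for every process. It remains to approximate an arbitrary trajectory $x$, with control $v(\cdot)$, by some $x^u$.

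The Bárány–Grinberg theorem [20] states that if sets $Z_j$ in the unit ball of $\mathbb R^n$ satisfy $0\in\operatorname{co}Z_j$, then one can choose a point in each so that all partial sums have norm at most $2n$. Apply it, after scaling, to

$$Z_j=b_jf(\tau_j,x(\tau_j),U)-\int_{I_j}f(\tau_j,x(\tau_j),v(t))\,dt.$$

We obtain a step control $u$ with

$$\max_t\Big|\int_0^t\big(f(s,x(s),u(s))-\dot x(s)\big)ds\Big|\le Ch_N.$$

Gronwall's inequality gives $|x^u(1)-x(1)|\le Ch_N$, which proves (a).

*Parts (b) and (c).* We compute on $[-1,1]$, which only doubles $A$ and $b$. Let $T_s$ be the Chebyshev polynomial of degree $s$, and write the nodes as $x_j=\cos\theta_j$. The Gauss points are the $N=s$ zeros of $T_s$. The Lobatto points are the $N=s+1$ zeros of $(1-x^2)T_s'(x)$. In both cases $|\theta_i-\theta_j|=\pi|i-j|/s$.

Put

$$g_j(\theta):=\frac{\sin\theta}{\cos\theta_j-\cos\theta}.$$

Its derivative has the sign of $\cos\theta\cos\theta_j-1$, so $g_j$ is monotone on each side of $\theta_j$. Also $|g_j(\theta)|\le\cot(|\theta-\theta_j|/2)\le2/|\theta-\theta_j|$. With $x=\cos\theta$ we have, for the Gauss and Lobatto points respectively,

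$$\ell_j(x)\,dx=\pm\frac{\sin\theta_j}{s}\cos(s\theta)\,g_j(\theta)\,d\theta,\qquad\ell_j(x)\,dx=\pm\frac{\beta_j}{s}\sin(s\theta)\sin\theta\,g_j(\theta)\,d\theta,$$

where $\beta_j\in\{1/2,1\}$.

Up to sign, $e_{ij}$ is the integral of this form over an interval lying on one side of $\theta_j$, at distance $\pi|i-j|/s$ from it. Within $1/s$ of $\theta_j$, bound the oscillating factor by $s|\theta-\theta_j|$. On the rest of the interval, integrate that factor by parts and use the monotonicity of $g_j$. This gives, respectively,

$$|e_{ij}|\le\frac{C\sin\theta_j}{s(1+|i-j|)},\qquad|e_{ij}|\le\frac{C}{s(1+|i-j|)}.\tag{14}$$

In both cases $\rho_N=O(s^{-1}\log s)$. The weights are positive [21], [22], and the rules are exact for polynomials of degree less than $N$. So (A)–(C) hold, and both schemes are convergent by Theorem 3.

For the Gauss points, Fejér's formula [21] reads

$$\frac s2\,b_j=1-2\sum_{k=1}^{k_0}\frac{\cos2k\theta_j}{4k^2-1},\qquad k_0=\lfloor s/2\rfloor.$$

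The right side lies between $1/(2k_0+1)$ and $2$. Comparison with the full Fourier series shows that it is also at least $\frac\pi2\sin\theta_j-1/(2k_0+1)$. Averaging the two lower bounds gives

$$\frac{\pi\sin\theta_j}{2s}\le b_j\le\frac4s.$$

By (14), $|e_{ij}|\le Cb_j/(1+|i-j|)$, and hence $\rho_N^*=O(s^{-1}\log s)$. Now (7) gives (D), which proves (b).

For the Lobatto points, the last node is $x=1$, and $\ell_N(x)=(1+x)T_s'(x)/(2s^2)$. Since $\int_{-1}^xT_s=O(1/s)$ uniformly in $x$, integration by parts gives

$$a_{iN}=\frac{(1+x_i)T_s(x_i)+O(1/s)}{2s^2},\qquad b_N=\frac{2+O(1/s)}{2s^2}.$$

Here $|T_s(x_i)|=1$. Returning to $[0,1]$, we find $|a_{iN}|/b_N=\tau_i+O(1/s)$. Moreover $a_{Ni}=b_i$, so $m_{iN}=b_ia_{iN}$. Therefore

$$\sigma_N\ge\sum_ib_i\frac{|a_{iN}|}{b_N}\longrightarrow\int_0^1t\,dt=\frac12.$$

By Theorem 1, the maximum principle is not preserved. Explicitly, in problem (12) with $\varepsilon=1/4$ and large $N$, every discrete optimal control violates the continuous-time maximum condition by $1/4$ at some node. Theorem 4 is proved.

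## References

[1] B. S. Mordukhovich, I. Shvartsman, Nonsmooth approximate maximum principle in optimal control, *Proc. 50th IEEE CDC–ECC*, Orlando, 2011.

[2] B. S. Mordukhovich, *Approximation Methods in Problems of Optimization and Control*, Nauka, Moscow, 1988.

[3] B. S. Mordukhovich, I. Shvartsman, The approximate maximum principle in constrained optimal control, *SIAM J. Control Optim.*, 43, 2004, pp. 1037–1062.

[4] B. S. Mordukhovich, I. Shvartsman, Approximate maximum principle for discrete approximations of optimal control systems with nonsmooth objectives and endpoint constraints, *ESAIM Control Optim. Calc. Var.*, 19, 2013, pp. 811–827.

[5] J.-B. Caillau, R. Ferretti, E. Trélat, H. Zidani, An algorithmic guide for finite-dimensional optimal control problems, arXiv:2212.03157.

[6] W. W. Hager, Runge–Kutta methods in optimal control and the transformed adjoint system, *Numer. Math.*, 87, 2000, pp. 247–282.

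[7] J. M. Sanz-Serna, Symplectic Runge–Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more, *SIAM Review*, 58, 2016, pp. 3–33.

[8] W. W. Hager, J. Liu, S. Mohapatra, A. V. Rao, X.-S. Wang, Convergence rate for a Gauss collocation method applied to constrained optimal control, *SIAM J. Control Optim.*, 56, 2018, pp. 1386–1411.

[9] W. W. Hager, H. Hou, S. Mohapatra, A. V. Rao, X.-S. Wang, Convergence rate for a Radau hp collocation method applied to constrained optimal control, *Comput. Optim. Appl.*, 74, 2019, pp. 275–314.

[10] Q. Gong, I. M. Ross, W. Kang, F. Fahroo, Connections between the covector mapping theorem and convergence of pseudospectral methods for optimal control, *Comput. Optim. Appl.*, 41, 2008, pp. 307–335.

[11] W. Kang, Q. Gong, I. M. Ross, F. Fahroo, On the convergence of nonlinear optimal control using pseudospectral methods for feedback linearizable systems, *Int. J. Robust Nonlinear Control*, 17, 2007, pp. 1251–1277.

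[12] L. Bourdin, E. Trélat, Convergence in nonlinear optimal sampled-data control problems, arXiv:2302.02965.

[13] G. Pólya, Über die Konvergenz von Quadraturverfahren, *Math. Z.*, 37, 1933, pp. 264–286.

[14] R. M. Starr, Quasi-equilibria in markets with non-convex preferences, *Econometrica*, 37, 1969, pp. 25–38.

[15] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[16] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation*, Vols. I and II, Springer, Berlin, 2006.

[17] C. Canuto, M. Y. Hussaini, A. Quarteroni, T. A. Zang, *Spectral Methods: Fundamentals in Single Domains*, Springer, Berlin, 2006.

[18] S. Karlin, W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[19] P. Erdős, P. Turán, On interpolation I, *Ann. of Math.*, 38, 1937, pp. 142–155.

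[20] I. Bárány, V. S. Grinberg, On some combinatorial questions in finite-dimensional spaces, *Linear Algebra Appl.*, 41, 1981, pp. 1–9.

[21] L. Fejér, Mechanische Quadraturen mit positiven Cotesschen Zahlen, *Math. Z.*, 37, 1933, pp. 287–309.

[22] J. P. Imhof, On the method for numerical integration of Clenshaw and Curtis, *Numer. Math.*, 5, 1963, pp. 138–141.
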